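\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bx}{\bar{\x}}
\newcommand{\xc}{\check{\x}}
\newcommand{\hx}{\hat{\x}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EA}{\overline{\mathbb{E}}}
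\newcommand{\Rn}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\tw}{\tilde\omega}
\allowdisplaybreaks

\begin{document}
\title{Optimal Decentralized Stochastic Constrained Optimization\\ via Multi-Rate Prox-Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns $n$ networked agents that minimize a non-convex expected loss plus a convex regularizer, under smooth inequality constraints accessed only through values and gradients. The D-SMPL method of Sharma, Idrees, Arora, and Rajawat finds an $\epsilon$-KKT point with $\cO(\nu\epsilon^{-3/2}/n)$ samples per agent, where $\nu$ is the inverse spectral gap, and with as many communication rounds and constraint evaluations. Under the same assumptions and with subproblems of the same type, we reduce the leading terms of these three costs to $\cO(\epsilon^{-3/2}/n)$, $\cO(\sqrt\nu L\Delta/\epsilon)$, and $\cO(\sqrt{HL}\,\Delta/\epsilon)$. Here $\Delta$ is the initial gap, $L$ is the smoothness of the loss, and $H$ is the curvature of the penalized constraints. The first two bounds match known lower bounds for unconstrained problems. We prove that the third is optimal up to a constant among all randomized algorithms, both for $H\ge L$ and for $H<L$. The algorithm and the lower bound extend to non-convex constraints and to problems without a constraint qualification. The sample bound is unchanged in these cases, and the communication bound grows by at most a factor $\log n$.
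\end{abstract}

\section{Introduction}
Let $n$ agents, connected by an undirected graph, be given the problem
\begin{align}\label{Prob}
\min_{\x\in\Rn^d}~ f(\x)+h(\x)\qquad\text{s.t. }~g_k(\x)\le0,\quad 1\le k\le m,\tag{$\mathcal P$}
\end{align}
where $f=\frac1n\sum_i f_i$ and each $f_i(\x)=\EE[f_i(\x,\xi_i)]$ is $L$-smooth and possibly non-convex. Only agent $i$ can call the stochastic first-order (SFO) oracle of $f_i$. The convex regularizer $h$ is known to everyone. The constraints are $L_g$-smooth and $\ell_g$-weakly convex, so $\ell_g=0$ is the convex case. A \emph{constraint evaluation} at $\x$, which any agent may perform, returns $\{g_k(\x),\nabla g_k(\x)\}_{k=1}^m$. Projection onto the feasible set $\cX$ is not available. An algorithm thus spends three resources: samples, communication rounds, and constraint evaluations. Throughout, $\epsilon$ bounds a \emph{squared} residual, and quoted rates are converted to this convention.

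When projections are available, the first two costs are well understood. Under mean-square smoothness, DEEPSTORM \cite{deepstorm} and ProxGT-SR-O \cite{proxgt} attain the $\epsilon^{-3/2}$ sample complexity, which is optimal \cite{arjevani}. ProxGT-SR-O also comes within a factor $\log n$ and an additive noise term of the communication lower bound of \cite{yuan}. For unconstrained problems, D-NSS-VR \cite{chen} obtains a communication bound of the same form with a finer dependence of the sample count on unequal noise levels.

Centralized methods with first-order access to the constraints include level-constrained methods \cite{boob}, single-loop stochastic penalty methods \cite{alacaoglu}, and adaptive quadratic penalty methods \cite{goyens}. On the lower-bound side, \cite{hamaguchi} shows that deterministic algorithms need $\Omega(1/\epsilon)$ projections even when the objective is known. That bound does not involve the curvature of the constraints.

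The closest work is that of Sharma, Idrees, Arora, and Rajawat \cite{source}, which solves \eqref{Prob} over a network by linearizing the constraints inside an exact penalty with weight $\gamma$. Their main theorem assumes convex constraints, a strong Slater condition, and a Lipschitz objective. It shows that D-SMPL reaches an $\epsilon$-KKT point in $\cO(\nu\bar\sigma/(n\epsilon^{3/2}))$ iterations, where $\bar\sigma^2$ is the average noise variance. Each iteration consumes all three resources, so all three inherit this bound.

\begin{table}[t]
\centering
\caption{Leading terms of the costs, with $H=\gamma L_g$ and $\mu=\gamma\ell_g$. The D-SMPL row omits its dependence on $L$, $L_g$, and $\Delta$. The D-NSS-VR sample count is an average over agents, and $\bar\sigma_{\rm AM}\le\bar\sigma$ is the mean standard deviation.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}\hline
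\textbf{Algorithm}&\textbf{Constraints}&\textbf{Samples per agent}&\textbf{Communication rounds}&\textbf{Constraint evaluations}\\\hline
D-NSS-VR \cite{chen}&none&$L\Delta\bar\sigma_{\rm AM}/(n\epsilon^{3/2})$&$\sqrt\nu(L\Delta/\epsilon+\bar\sigma_{\rm AM}/\sqrt\epsilon)\log n$&--\\\hline
ProxGT-SR-O \cite{proxgt}&convex&$L\Delta\bar\sigma/(n\epsilon^{3/2})$&$\sqrt\nu(L\Delta/\epsilon+\bar\sigma/\sqrt\epsilon)\log n$&uses projections\\\hline
D-SMPL \cite{source}&convex&$\nu\bar\sigma/(n\epsilon^{3/2})$&$\nu\bar\sigma/(n\epsilon^{3/2})$&$\nu\bar\sigma/(n\epsilon^{3/2})$\\\hline
\textbf{Theorem \ref{thm:up}}&convex&$L\Delta\bar\sigma/(n\epsilon^{3/2})$&$\sqrt\nu L\Delta/\epsilon$&$\sqrt{HL}\,\Delta/\epsilon$\\\hline
\textbf{Theorem \ref{thm:up}}&non-convex&$L\Delta\bar\sigma/(n\epsilon^{3/2})$&$\sqrt\nu(L\Delta/\epsilon)\log n$&$\sqrt{H(L+\mu)}\,\Delta/\epsilon$\\\hline
Lower bounds&either&$L\Delta\bar\sigma/(n\epsilon^{3/2})$ \cite{arjevani}&$\sqrt\nu L\Delta/\epsilon$ \cite{yuan}&$\sqrt{H(L+\mu)}\,\Delta/\epsilon$ (\textbf{Theorem \ref{thm:low}})\\\hline
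\end{tabular}
\end{table}

We keep the penalty and the subproblem type of \cite{source}, but refresh gradients and linearizations at different rates. We call the result the \emph{Decentralized Multi-Rate Prox-Linear} (D-MRPL) algorithm. Our contributions, compared with earlier work in Table \ref{tab}, are the following.
\begin{itemize}
\item In the setting of \cite{source}, D-MRPL removes the factor $\nu$ from the sample complexity and lowers both other costs from order $\epsilon^{-3/2}$ to order $\epsilon^{-1}$. Apart from a logarithmic warm-up, its communication bound also drops the factor $\log n$ and the noise term of \cite{proxgt,chen}.
\item We show that the number of sequential constraint evaluations needed is $\Theta(\sqrt{H(L+\mu)}\,\Delta/\epsilon)$. The lower bound allows randomization, parallel queries, exact gradients, and free communication. For $H<L$ it rests on a new construction in which the objective and the constraints alternately reveal hidden directions.
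\item Convexity of the constraints can be dropped. From a nearly feasible start, so can the constraint qualification and the Lipschitz assumption, provided the objective is bounded below and approximate feasibility is accepted.
\end{itemize}

Several ingredients are known. Recursive momentum is from \cite{storm} and gradient tracking from \cite{next,quli}. Chebyshev mixing \cite{scaman} was combined with tracking and variance reduction in \cite{proxgt,deepstorm}, and \cite{proxgt} also measures descent at the network average. The inner solver is an accelerated prox-linear scheme in the manner of \cite[Sec.~2.3]{nesterov} and \cite{dp}, placed inside proximal steps as in \cite{cdhsacc}. Calling two oracles at different rates is the idea of gradient sliding \cite{lan}, and our reuse of old linearizations parallels lazy Hessians \cite{lazy}. For $H\ge L$ our hard instance adapts the chain of \cite{cdhs2}. Hiding a chain behind random directions and flat regions follows \cite{ws,cdhs1}.

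\subsection{Notations and Organization}
Bold letters denote vectors and matrices, $\norm\cdot$ is the Euclidean or spectral norm, and $[a]_+=\max\{a,0\}$. For local vectors $\ba_1,\dots,\ba_n$ we write $\bar\ba$ for their average. A function $g$ is $\ell$-weakly convex if $g+\frac\ell2\norm\cdot^2$ is convex, and $\partial g$ is then its usual subdifferential. Unless stated otherwise, $\cO(\cdot)$ hides only universal constants, which we have not optimized.

Section \ref{sec:ex} gives an example and Section \ref{sec:alg} develops the algorithm. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds. Section \ref{sec:con} concludes, and two longer proofs are in the appendices.

\section{Motivating Example}\label{sec:ex}
In the trajectory planning application of \cite{source}, the loss comes from forecasts of ocean currents and the constraints come from the limits of the vehicles. The two curvatures are therefore unrelated. Take the simplest limit, $g(\x)=\norm\x^2-R^2$, with an $L_F$-Lipschitz objective. The penalty weight prescribed below is $\gamma=L_F/R$, so $H=2L_F/R$. A tight limit gives $H\gg L$, and a loose one gives $H\ll L$.

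A method that linearizes once per exchange takes steps of size about $1/(L+H)$. With a tight limit, it communicates repeatedly while the gradient of the loss has hardly changed. With a loose limit, it recomputes a linearization that is still accurate. A keep-out zone, $g(\x)=R^2-\norm\x^2$, raises a further issue: this constraint is non-convex and its gradient vanishes at an infeasible point. D-MRPL covers all three situations.

\section{Algorithm Development}\label{sec:alg}
\subsection{Challenge}
As in \cite{source}, we work with the penalized objective
\begin{align}
F=f+r,\qquad r=h+\gamma G,\qquad G(\x)=\max_k[g_k(\x)]_+ .
\end{align}
Put $H=\gamma L_g$ and $\mu=\gamma\ell_g\le H$. Then $r$ is $\mu$-weakly convex. One constraint evaluation at $\bc$ gives the convex model
\[
r_\bc(\x)=h(\x)+\gamma\max_k[g_k(\bc)+\ip{\nabla g_k(\bc)}{\x-\bc}]_+ .
\]
The quadratic lower and upper bounds on each $g_k$ imply
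\begin{align}\label{model}
r_\bc(\x)-\tfrac\mu2\norm{\x-\bc}^2\le r(\x)\le r_\bc(\x)+\tfrac H2\norm{\x-\bc}^2 .
\end{align}
To communicate as little as in the unconstrained case, an agent must make the progress of a step of size $1/L$ between exchanges, whatever $H$ and $\mu$ are. If $H>L$, a single model is too coarse for such a step. If $\mu>L$, the step may be a non-convex problem. Agents with almost identical data can then move in different directions, and averaging their results can increase $r$.

\subsection{Updates via Multi-Rate Linearization}
Let $M=140L$ and $J=\max\{1,\lceil\mu/L\rceil\}$. Between two exchanges, an agent keeps its gradient estimate $\bd$ fixed and makes $J$ \emph{local steps}. A local step from $\bu$ returns an approximate minimizer $\bu^+$ of
\begin{align}\label{Pdef}
P(\x)=\ip\bd\x+r(\x)+\tfrac{JM}2\norm{\x-\bu}^2 .
\end{align}
Since $\mu\le JL$, this function is $139JL$-strongly convex. There are two cases.

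\emph{Lazy step ($H\le L$, so $J=1$).} Let $K=\lfloor\sqrt{L/H}\rfloor$. The constraints are evaluated only at every $K$th iteration. At iteration $t$, agent $i$ uses the stored model at $\bc=\x_i^{K\lfloor t/K\rfloor}$ and sets
\begin{align}\label{lazy}
\bu^+=\arg\min_\x~\ip\bd\x+r_\bc(\x)+\tfrac M2\norm{\x-\bu}^2 .
\end{align}

\emph{Accelerated step ($H>L$).} Let $S=\lceil\sqrt{H/(JL)}\rceil$ and define the convex function
\[
P_\bc(\x)=\ip\bd\x+r_\bc(\x)+\tfrac{JM}2\norm{\x-\bu}^2-\tfrac\mu2\norm{\x-\bc}^2 .
\]
Starting from $\ba^0=\bv^0=\bu$, for $s=1,\dots,S$ and $\alpha_s=2/(s+1)$ compute
\begin{align}\label{acc}
\begin{split}
\bc^s&=(1-\alpha_s)\ba^{s-1}+\alpha_s\bv^{s-1},\\
\bv^s&=\arg\min_\x~P_{\bc^s}(\x)+\alpha_sH\norm{\x-\bv^{s-1}}^2,\\
\ba^s&=(1-\alpha_s)\ba^{s-1}+\alpha_s\bv^s,
\end{split}
\end{align}
and return $\bu^+=\ba^S$. The subproblems in \eqref{lazy} and \eqref{acc} have the same form as that of D-SMPL. With a slack variable they are linearly constrained, and they are quadratic programs if $h$ is polyhedral or quadratic.

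\subsection{Updates via Mixing and Agreement}
Let $\W$ be the mixing matrix, $\lambda=\norm{\W-\frac1n\mathbf{11}^\top}$, and $\nu=(1-\lambda^2)^{-1}$. The Chebyshev polynomial $\mathsf T_R$ satisfies $\mathsf T_R(1/\lambda)\ge\frac12(1+\nu^{-1/2})^R$. Hence, for $q\le1/2$, some degree $R=\cO(\sqrt\nu\log(1/q))$ gives a symmetric matrix $\W_q=\mathsf T_R(\W/\lambda)/\mathsf T_R(1/\lambda)$ with
\begin{align}\label{cheb}
\W_q\mathbf1=\mathbf1,\qquad\norm{\W_q-\tfrac1n\mathbf{11}^\top}\le q .
\end{align}
If $\lambda=0$, take $\W_q=\W$. Multiplying by $\W_q$ costs $R$ rounds. Set $\tilde n=1$ if $J=1$ and $\tilde n=n$ otherwise, and let $q=1/(4\tilde n)$. With $\xc_i^t$ the result of the local steps, the network updates are
\begin{align}
\x_i^{t+1}&=\textstyle\sum_l[\W_q]_{il}\,\xc_l^t,\label{xup}\\
\z_i^{t+1}&=\nabla f_i(\x_i^{t+1},\mathcal B_i^{t+1})+(1-\beta)\big(\z_i^t-\nabla f_i(\x_i^t,\mathcal B_i^{t+1})\big),\label{zup}\\
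\y_i^{t+1}&=\textstyle\sum_l[\W_q]_{il}\,(\y_l^t+\z_l^{t+1}-\z_l^t),\label{yup}
\end{align}
where $\nabla f_i(\cdot,\mathcal B_i^{t+1})$ is the average over a fresh batch of $b$ samples.

If $J=1$, agent $i$ uses the direction $\bd_i^t=\y_i^t$. If $J>1$, the agents first agree on a common direction by max-consensus. Each starts from a copy of $\y_i^t$ and, for $R$ rounds, keeps the lexicographically largest vector in its closed neighborhood. As $q<1/n$, all entries of $\W_q$ are positive by \eqref{cheb}, so the diameter of the graph is at most $R$. All agents therefore end with the same vector $\bd_i^t\in\{\y_1^t,\dots,\y_n^t\}$. Local steps are deterministic, so by induction
\begin{align}\label{agree}
\text{if $J>1$, all agents have identical iterates and identical local steps.}
\end{align}
This removes the averaging difficulty described above. Algorithm \ref{alg} collects the updates. In terms of the constants of Section \ref{sec:as}, its remaining parameters are
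\begin{gather}\label{par}
\begin{gathered}
\epsilon_0=\frac\epsilon{2\cdot10^5},\qquad T=\Big\lceil\frac{L\Delta}{\epsilon_0}\Big\rceil,\qquad b=1+\Big\lfloor\frac{\bar\sigma}{n\sqrt{\epsilon_0}}\Big\rfloor,\qquad\beta=\frac1{nb},\\
b_0=1+\Big\lfloor\frac{\bar\sigma^2}{n\epsilon_0}\Big\rfloor,\qquad q_0=\frac1{2\sqrt{n^2+nB/\epsilon_0}} .
\end{gathered}
\end{gather}

\begin{algorithm}[t]
\caption{D-MRPL at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Set $\x_i^0=\x^0$, let $\z_i^0$ be the mean of $b_0$ stochastic gradients at $\x^0$, and set $\y_i^0=\sum_l[\W_{q_0}]_{il}\z_l^0$
\For{$t=0$ \textbf{to} $T-1$}
\State Set $\bd_i^t=\y_i^t$ if $J=1$; otherwise obtain $\bd_i^t$ by max-consensus
\State From $\bu_i^{t,0}=\x_i^t$, compute $\bu_i^{t,1},\dots,\bu_i^{t,J}$ by local steps \eqref{lazy} or \eqref{acc} with $\bd=\bd_i^t$
\State Set $\xc_i^t=\bu_i^{t,J}$ and apply \eqref{xup}--\eqref{yup}
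\EndFor
\State \textbf{Output} $\x_i=\bu_i^{t,j}$ for a common, uniformly random pair $0\le t<T$, $0\le j<J$
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}\label{sec:as}
The first four assumptions are always in force.
\begin{assumption}\label{a1}
Samples are independent across agents and draws, and the stochastic gradients are unbiased. For all $\x,\y$, we have $\EE\norm{\nabla f_i(\x,\xi)-\nabla f_i(\x)}^2\le\sigma_i^2$ and $\EE\norm{\nabla f_i(\x,\xi)-\nabla f_i(\y,\xi)}^2\le L^2\norm{\x-\y}^2$. We put $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.
\end{assumption}
\begin{assumption}\label{a2}
The function $h:\Rn^d\to\Rn$ is convex. Each $g_k$ is $L_g$-smooth and $\ell_g$-weakly convex, where $L_g>0$ and $0\le\ell_g\le L_g$.
\end{assumption}
\begin{assumption}\label{a3}
The matrix $\W$ is symmetric and doubly stochastic, its off-diagonal entries vanish outside the edges of the graph, and $\lambda<1$.
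\end{assumption}
\begin{assumption}\label{a4}
The common starting point satisfies $F(\x^0)-\inf F\le\Delta$ and $\frac1n\sum_i\norm{\nabla f_i(\x^0)}^2\le B$.
\end{assumption}
To pass from $F$ back to \eqref{Prob}, we need \emph{one} of the next two.
\begin{assumption}\label{a5}
The function $f+h$ is $L_F$-Lipschitz, $\norm\s\ge\varrho>0$ for all $\x\notin\cX$ and $\s\in\partial G(\x)$, and $\gamma\ge2L_F/\varrho$.
\end{assumption}
\begin{assumption}\label{a6}
For a feasibility tolerance $\epsilon_g>0$, we have $G(\x^0)\le\epsilon_g/128$, $(f+h)(\x^0)-\inf(f+h)\le\Delta/2$, and $\gamma=64\Delta/\epsilon_g$.
\end{assumption}
The strong Slater condition asks that each boundary point $\x$ of $\cX$ admit $\x'\ne\x$ with $\max_kg_k(\x')\le-\varrho\norm{\x'-\x}$. For convex constraints it implies the subgradient bound in \ref{a5} \cite[Lemma 1]{source}. The setting of \cite{source} is therefore \ref{a1}--\ref{a5} with $\ell_g=0$, except that our threshold for $\gamma$ is twice theirs. It permits an infeasible start. Assumption \ref{a6} involves neither a constraint qualification nor Lipschitz continuity, and it implies the gap bound in \ref{a4}.

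\subsection{Approximate Optimality}
We call $\{\x_i\}$ an \emph{$\epsilon$-KKT point} if there are $\hx_i$, $\w_i\in\partial h(\hx_i)$, and $\hat\lambda_{ik}\ge0$ with
\begin{gather}
\avg L^2\EE\norm{\x_i-\bx}^2\le\epsilon,\qquad\avg L^2\EE\norm{\x_i-\hx_i}^2\le\epsilon,\label{k1}\\
\avg\EE\Big\|\nabla f(\hx_i)+\w_i+\sum_k\hat\lambda_{ik}\nabla g_k(\hx_i)\Big\|^2\le\epsilon,\label{k2}
\end{gather}
and, depending on the assumption in force,
\begin{align}
\text{under \ref{a5}:}&\qquad\hat\lambda_{ik}g_k(\hx_i)=0,\qquad\avg\mathbb P[\hx_i\notin\cX]\le\epsilon/L_F^2;\label{k3}\\
\text{under \ref{a6}:}&\qquad\hat\lambda_{ik}=0\text{ if }g_k(\hx_i)<0,\qquad\avg\EE G(\hx_i)\le\epsilon_g.\label{k4}
\end{align}
Conditions \eqref{k1}--\eqref{k3} are those of the revised version of \cite{source}, with the weights $L^2$ and $L_F^2$ added for scale invariance. They imply the unweighted conditions if $L,L_F\ge1$. The first version of \cite{source} has $\nabla f_i$ in \eqref{k2}, a condition that heterogeneous losses generally make unattainable near consensus.

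\section{Analysis of D-MRPL (Algorithm \ref{alg})}\label{sec:up}
In this section, \ref{a1}--\ref{a4} hold, $0<\epsilon\le L\Delta$, and $\sum_t$ runs over $0\le t<T$. Let $P_i^{t,j}$ be the function \eqref{Pdef} with $\bd=\bd_i^t$ and $\bu=\bu_i^{t,j}$. Denote its minimizer by $\p_i^{t,j}$, and let $\Gamma_i^{t,j}=P_i^{t,j}(\bu_i^{t,j+1})-P_i^{t,j}(\p_i^{t,j})$. We track the quantities
\begin{align*}
\theta^t&=\avg\EE\norm{\x_i^t-\bx^t}^2&&\text{(consensus error)},\\
\delta^t&=\avg J\sum_{j=0}^{J-1}\EE\norm{\bu_i^{t,j+1}-\bu_i^{t,j}}^2&&\text{(local progress)},\\
e^t&=\avg\EE\norm{\bd_i^t-\nabla f(\bx^t)}^2&&\text{(direction error)},\\
\Gamma^t&=\avg\sum_{j=0}^{J-1}\EE\,\Gamma_i^{t,j}&&\text{(subproblem error)},
\end{align*}
and put $D=\sum_t\delta^t$. By the Cauchy--Schwarz inequality,
\begin{align}\label{cs}
\avg\EE\norm{\bu_i^{t,j}-\x_i^t}^2\le\delta^t,\qquad\avg\EE\norm{\bu_i^{t,j}-\bx^t}^2\le2(\delta^t+\theta^t),\qquad0\le j\le J.
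\end{align}
All iterates have finite second moments. Indeed, $r_\bc$ is bounded below by a fixed affine minorant of $h$, and $r_\bc(\mathbf0)\le r(\mathbf0)+\frac\mu2\norm\bc^2$. Comparison with $\x=\mathbf0$ then shows that each subproblem solution grows at most linearly in its data.

The first lemma bounds the network errors by the progress. Its proof is in Appendix \ref{app:net}.
\begin{lemma}\label{lem:net}
The iterates satisfy
\[
\sum_t\theta^t\le\frac D7,\qquad\sum_t\avg\EE\norm{\x_i^{t+1}-\x_i^t}^2\le2D,\qquad\sum_te^t\le18T\epsilon_0+37L^2D .
\]
\end{lemma}

The next lemma does the same for the local steps. Only a constant relative accuracy is needed, so the inner loop costs no logarithm.
\begin{lemma}\label{lem:loc}
Each local step, with indices suppressed, satisfies
\begin{align}\label{dist}
\norm{\p-\bu}^2\le2\norm{\bu^+-\bu}^2+\frac{4\Gamma}{139JL}.
\end{align}
Moreover, $\sum_t\Gamma^t\le32LD$.
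\end{lemma}
\begin{IEEEproof}
Strong convexity gives $\Gamma\ge\frac{139JL}2\norm{\bu^+-\p}^2$, and \eqref{dist} follows.

For the accelerated step, \eqref{model} gives $P_\bc\le P\le P_\bc+H\norm{\cdot-\bc}^2$. Also $\ba^s-\bc^s=\alpha_s(\bv^s-\bv^{s-1})$. Convexity of $P_{\bc^s}$ and optimality of $\bv^s$ yield
\begin{align*}
P(\ba^s)&\le(1-\alpha_s)P(\ba^{s-1})+\alpha_s\big(P_{\bc^s}(\bv^s)+\alpha_sH\norm{\bv^s-\bv^{s-1}}^2\big)\\
&\le(1-\alpha_s)P(\ba^{s-1})+\alpha_sP(\p)+\alpha_s^2H\big(\norm{\p-\bv^{s-1}}^2-\norm{\p-\bv^s}^2\big).
\end{align*}
Subtract $P(\p)$ and divide by $\alpha_s^2$. Since $\alpha_1=1$ and $(1-\alpha_s)/\alpha_s^2\le1/\alpha_{s-1}^2$, the inequalities telescope to
\[
\Gamma\le\alpha_S^2H\norm{\p-\bu}^2\le4JL\norm{\p-\bu}^2 .
\]
For the lazy step, \eqref{model}, optimality of $\bu^+$, and $\mu\le H\le L$ give
\[
\Gamma\le\tfrac H2\big(\norm{\bu^+-\bc}^2+\norm{\p-\bc}^2\big)\le L\norm{\bu^+-\bu}^2+L\norm{\p-\bu}^2+2H\norm{\bu-\bc}^2 .
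\]
In both cases, inserting \eqref{dist} and moving $\frac{16}{139}\Gamma$ to the left gives
\begin{align}\label{gap}
\Gamma\le24JL\norm{\bu^+-\bu}^2+4H\norm{\bu-\bc}^2,
\end{align}
where the last term is present only for the lazy step. In that case, with $t_0=K\lfloor t/K\rfloor$, we have $\norm{\x_i^t-\x_i^{t_0}}^2\le K\sum_{s=t_0}^{t-1}\norm{\x_i^{s+1}-\x_i^s}^2$. Each increment occurs for at most $K$ values of $t$. By Lemma \ref{lem:net}, the last terms in \eqref{gap} contribute at most $4HK^2\cdot2D\le8LD$. The first terms contribute $24LD$.
\end{IEEEproof}

We can now bound the progress. The matrix $\W_q$ may have negative entries, so we measure descent at the exact network average.
\begin{lemma}\label{lem:des}
We have $L^2D\le T\epsilon_0$, and $\EE F(\bx^t)\le F(\x^0)+61\Delta$ for all $t\le T$.
\end{lemma}
\begin{IEEEproof}
For every $\x$, $P_i^{t,j}(\bu_i^{t,j+1})\le P_i^{t,j}(\x)+\Gamma_i^{t,j}$. Take $\x=\bx^t$ for $j=0$ and $\x=\bu_i^{t,j}$ for $j\ge1$, and sum over $j$. Since $\x_i^t=\bx^t$ whenever $J>1$, we get
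\begin{align}\label{locdes}
\ip{\bd_i^t}{\xc_i^t-\bx^t}+r(\xc_i^t)-r(\bx^t)\le\frac M2\norm{\x_i^t-\bx^t}^2-\frac{JM}2\sum_j\norm{\bu_i^{t,j+1}-\bu_i^{t,j}}^2+\sum_j\Gamma_i^{t,j}.
\end{align}
By \eqref{xup}, $\bx^{t+1}$ is the average of the $\xc_i^t$. Hence
\[
r(\bx^{t+1})\le\avg\Big(r(\xc_i^t)+\frac L2\norm{\xc_i^t-\bx^t}^2\Big).
\]
For $J=1$ this follows from weak convexity with $\mu\le L$, and for $J>1$ from \eqref{agree}. Adding the smoothness inequality for $f$ gives
\[
F(\bx^{t+1})-F(\bx^t)\le\avg\Big(\ip{\nabla f(\bx^t)}{\xc_i^t-\bx^t}+r(\xc_i^t)-r(\bx^t)+L\norm{\xc_i^t-\bx^t}^2\Big).
\]
Replacing $\nabla f(\bx^t)$ by $\bd_i^t$ costs at most $\frac1{4L}\norm{\bd_i^t-\nabla f(\bx^t)}^2+L\norm{\xc_i^t-\bx^t}^2$. With \eqref{locdes}, \eqref{cs}, and $M=140L$, we obtain
\begin{align}\label{des}
\EE F(\bx^{t+1})-\EE F(\bx^t)\le-70L\delta^t+E^t,\qquad E^t=74L\theta^t+4L\delta^t+\Gamma^t+\frac{e^t}{4L}.
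\end{align}
Lemmas \ref{lem:net} and \ref{lem:loc} give $\sum_tE^t\le56LD+4.5\,T\epsilon_0/L$. Summing \eqref{des} and using $\Delta\le T\epsilon_0/L$ yields $14LD\le5.5\,T\epsilon_0/L$, which proves the first claim. Then $\sum_tE^t\le60.5\,T\epsilon_0/L\le61\Delta$. As each $E^t$ is non-negative, partial sums of \eqref{des} prove the second claim.
\end{IEEEproof}

The exact minimizers $\p_i^{t,j}$ serve as the nearby points in \eqref{k1}. Let $\EA$ denote expectation combined with a uniform average over $i$, $t$, and $j$, and suppress these indices.
\begin{lemma}\label{lem:stat}
The vector $\bv=\nabla f(\p)-\bd-JM(\p-\bu)$ belongs to $\partial F(\p)$, and
\[
\EA\norm\bv^2\le\epsilon,\qquad L^2\,\EA\norm{\p-\bu}^2\le\epsilon,\qquad\EA F(\p)\le F(\x^0)+62\Delta .
\]
\end{lemma}
\begin{IEEEproof}
The inclusion is the optimality condition for \eqref{Pdef}. From \eqref{cs}, \eqref{dist}, and Lemmas \ref{lem:net}--\ref{lem:des},
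\[
\EA\norm{\bd-\nabla f(\bx^t)}^2\le55\epsilon_0,\qquad\EA\norm{\bu-\bx^t}^2\le\frac{3\epsilon_0}{L^2},\qquad J^2\,\EA\norm{\p-\bu}^2\le\frac1T\sum_t\Big(2\delta^t+\frac{4\Gamma^t}{139L}\Big)\le\frac{3\epsilon_0}{L^2}.
\]
The last bound proves the second claim. Since
\[
\norm\bv\le\norm{\bd-\nabla f(\bx^t)}+L\norm{\bu-\bx^t}+141JL\norm{\p-\bu},
\]
we also get $\EA\norm\bv^2\le3(55+3+3\cdot141^2)\epsilon_0\le\epsilon$.

For the last claim, repeat the derivation of \eqref{locdes}, but stop at step $j$ and use $\p$ in place of $\bu^+$ in that step. Smoothness of $f$ and Young's inequality then give
\[
F(\p)\le F(\bx^t)+\frac M2\norm{\x_i^t-\bx^t}^2+\sum_{l=0}^{J-1}\Gamma_i^{t,l}+\frac1{2L}\norm{\bd-\nabla f(\bx^t)}^2+L\norm{\p-\bx^t}^2 .
\]
Under $\EA$, the last four terms total at most $(10+32+28+12)\epsilon_0/L\le\Delta$. Lemma \ref{lem:des} completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:up}
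Let \ref{a1}--\ref{a4} and one of \ref{a5}, \ref{a6} hold, and let $0<\epsilon\le L\Delta$. Then D-MRPL outputs an $\epsilon$-KKT point, and each agent uses
\begin{align}
&\cO\Big(\frac{L\Delta\bar\sigma}{n\epsilon^{3/2}}+\frac{\bar\sigma^2}{n\epsilon}+\frac{L\Delta}\epsilon\Big)&&\text{SFO calls},\label{c1}\\
&\cO\Big(\frac{\sqrt\nu L\Delta}\epsilon\log(2\tilde n)+\sqrt\nu\log\Big(2n+\frac B\epsilon\Big)\Big)&&\text{communication rounds},\label{c2}\\
&\cO\Big(1+\frac{\sqrt{H(L+\mu)}\,\Delta}\epsilon\Big)&&\text{constraint evaluations}.\label{c3}
\end{align}
Here $\tilde n=1$ if $\mu\le L$, in particular for convex constraints, and $\tilde n=n$ otherwise. Each message is one vector in $\Rn^d$.
\end{theorem}
\begin{IEEEproof}
Take $\hx_i=\p_i^{t,j}$ for the output pair $(t,j)$. The consensus error of the output is zero if $J>1$, and is $\frac1T\sum_t\theta^t\le\epsilon_0/L^2$ if $J=1$. Together with Lemma \ref{lem:stat}, this proves \eqref{k1}.

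By the subdifferential rule for a maximum,
\[
\bv=\nabla f(\p)+\w+\gamma\s,\qquad\w\in\partial h(\p),\qquad\s=\sum_kc_k\nabla g_k(\p)\in\partial G(\p),
\]
where $c_k\ge0$, and $c_k=0$ whenever $g_k(\p)<G(\p)$. Set $\hat\lambda_{ik}=\gamma c_k$. Then \eqref{k2} follows from Lemma \ref{lem:stat}, and the multiplier of every strictly satisfied constraint is zero.

Under \ref{a5}, we have $\norm{\nabla f(\p)+\w}\le L_F$. If $\p\notin\cX$, then $\norm\bv\ge\gamma\varrho-L_F\ge L_F$. By Markov's inequality, this event has average probability at most $\epsilon/L_F^2$. On this event we reset the multipliers to zero. The residual becomes $\norm{\nabla f(\p)+\w}\le L_F\le\norm\bv$, so \eqref{k2} is preserved and \eqref{k3} holds. Under \ref{a6}, we have $\gamma\,\EA G(\p)\le\EA F(\p)-\inf(f+h)\le63\Delta$, which gives \eqref{k4}.

It remains to count. Each agent makes $b_0+2bT$ SFO calls, which is \eqref{c1}. Initialization takes $\cO(\sqrt\nu\log(1/q_0))$ rounds and each iteration takes $\cO(\sqrt\nu\log(1/q))$, which is \eqref{c2}. If $H\le L$, there are $\lceil T/K\rceil\le1+2T\sqrt{H/L}$ constraint evaluations. If $H>L$, then $JL\le L+\mu\le2H$, and there are $TJS\le3T\sqrt{H(L+\mu)}/L$. Both counts give \eqref{c3}.
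\end{IEEEproof}

Some special cases are worth recording.
\begin{itemize}
\item \textbf{Setting of \cite{source}.} With $\ell_g=0$ and $\gamma=2L_F/\varrho$, the bound \eqref{c3} is $\cO(1+\sqrt{LL_FL_g/\varrho}\,\Delta/\epsilon)$. The bounds \eqref{c1} and \eqref{c2} depend on the constraints only through $\Delta$. The number of subproblems per agent is $\cO((L+\sqrt{HL})\Delta/\epsilon)$, against order $\epsilon^{-3/2}$ for D-SMPL.
\item \textbf{Poorly connected networks.} No term of \eqref{c1} or \eqref{c3} involves $\nu$. The bound of \cite{source} has a factor $\nu$ in its leading term and $n\nu^3$ in a lower-order term. Our iterations use batches and several mixing rounds, and these are included in the totals.
\item \textbf{No constraint qualification.} Under \ref{a6} with $\epsilon_g=\sqrt\epsilon$, the bound \eqref{c3} is of order $\epsilon^{-5/4}$ for convex constraints and $\epsilon^{-3/2}$ for non-convex ones. Samples and rounds remain of order $\epsilon^{-3/2}$ and $\epsilon^{-1}$, although $\gamma$ grows without bound.
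\end{itemize}

\section{Optimality of D-MRPL}\label{sec:low}
For \eqref{c1} and \eqref{c2} we rely on known results. With $h=0$ and the vacuous constraint $g_1\equiv-1$, an $\epsilon$-KKT point satisfies $\frac1n\sum_i\EE\norm{\nabla f(\x_i)}^2\le4\epsilon$. Let $\epsilon/(L\Delta)$ be sufficiently small. In high dimension, any randomized algorithm then needs $\Omega(L\Delta\bar\sigma\epsilon^{-3/2}+\bar\sigma^2/\epsilon)$ calls to an oracle satisfying \ref{a1} \cite{arjevani}. Giving that oracle to every agent shows that \eqref{c1} is optimal for $\epsilon\le\bar\sigma^2/n^2$, where its last term is dominated by its first. For every $n\ge2$ and $\lambda\le\cos(\pi/n)$, there is a network on which zero-respecting algorithms need $\Omega(\sqrt\nu L\Delta/\epsilon)$ rounds \cite{yuan}. This matches the leading term of \eqref{c2} when $\mu\le L$. These instances satisfy \ref{a6}. For zero-respecting algorithms, both papers use a scaled copy of the function of \cite{cdhs1}, which is $\cO(\sqrt{L\Delta})$-Lipschitz and so also satisfies \ref{a5}.

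We now prove that \eqref{c3} is optimal. A \emph{constraint round} is a collection of constraint evaluations whose query points are chosen before any of their answers is seen. The number of constraint rounds of D-MRPL is \eqref{c3}. We allow any randomized algorithm, with free communication and exact values and gradients of $f$. We require only that its total number of oracle calls be at most some $Q$. This number may depend arbitrarily on all parameters except $d$ and $m$.

The next lemma, proved in Appendix \ref{app:hard}, supplies the hard functions.
\begin{lemma}\label{lem:hard}
Let $C=256$, $\kappa>0$, $A\ge\max\{1,\kappa^{-1/2}\}$, and $Q\in\mathbb N$. There are random functions $\psi,\varphi_1,\dots,\varphi_m$ on a Euclidean space, with $m=1$ if $\kappa\ge1/2$, for which the following hold with $\varphi=\max_k\varphi_k$.
\begin{enumerate}
\item The function $\psi$ is $C$-smooth and $C\sqrt A$-Lipschitz, $\psi(\mathbf0)=0$, and $\psi\ge-CA$.
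\item Each $\varphi_k$ is convex and $C\kappa$-smooth, $\varphi\ge0$, and $\varphi(\mathbf0)\le CA$.
\item Suppose an algorithm makes at most $Q$ first-order queries, and its queries to $(\varphi_k)_{k=1}^m$ form at most $\sqrt\kappa A/2$ rounds. With probability at least $9/10$, its output is at distance at least $\sqrt A/6$ from every $\hx$ with $\operatorname{dist}(\mathbf0,\partial(\psi+\varphi)(\hx))\le1/11$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:low}
There is a universal $c>0$ with the following property. Fix $n$, a network, $L,\Delta,L_g>0$, and $\ell_g\in[0,L_g]$, and consider one of the following classes:
\begin{itemize}
\item[(a)] problems satisfying \ref{a1}--\ref{a5}, where $L_F^2\ge L\Delta$ and $\gamma=2L_F/\varrho$;
\item[(b)] problems satisfying \ref{a1}--\ref{a4} and \ref{a6}, where $\epsilon_g$ is small enough that $H\ge L$.
\end{itemize}
Put $\bar L=L+\mu$ and let $\epsilon\le c\Delta\min\{\sqrt{H\bar L},\,L^2/\bar L\}$. Any algorithm that returns an $\epsilon$-KKT point on every problem of the class needs, in the worst case, at least $c\sqrt{H\bar L}\,\Delta/\epsilon$ constraint rounds. The hard problems have $h=0$, $\bar\sigma=0$, and a feasible start. In case (a) they satisfy the strong Slater condition.
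\end{theorem}
\begin{IEEEproof}
Set
\[
\kappa=\frac H{\bar L},\qquad\rho=\frac L{\bar L},\qquad\ell=\frac{\bar L}{2\cdot10^4C},\qquad\eta=44\sqrt{10\epsilon},\qquad A=\frac{\ell\Delta}{8C\eta^2}.
\]
Then $A$ is a universal multiple of $\bar L\Delta/\epsilon$, so $A\ge\max\{1,\kappa^{-1/2}\}$ if $c$ is small. It suffices to rule out algorithms with at most $\sqrt\kappa A/2$ constraint rounds.

Take the functions of Lemma \ref{lem:hard} for the query budget $2Q$. Define $\Psi(\x)=\frac{\eta^2}\ell\psi(\ell\x/\eta)$, and define $\Phi_k$ and $\Phi$ from $\varphi_k$ and $\varphi$ in the same way. Then $\Psi$ is $\bar L/(2\cdot10^4)$-smooth, each $\Phi_k$ is $H/(2\cdot10^4)$-smooth, and
\[
\Psi\ge-\Delta/8,\qquad\Phi(\mathbf0)\le\Delta/8,\qquad\rho\norm{\nabla\Psi}\le\sqrt{L\Delta}/400 .
\]
Let $a=L_F/8$ in case (a) and $a=\sqrt{L\Delta}/8$ in case (b), so that $\rho\norm{\nabla\Psi}\le a$. With an extra scalar variable $y$ and $\Lambda=10^{-4}\gamma$, define
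\[
f_0(\x,y)=ay+\rho\Psi(\x),\qquad g_k(\x,y)=\frac{\Phi_k(\x)+(1-\rho)\Psi(\x)-ay}\Lambda .
\]
Since $(1-\rho)\bar L=\mu$, each $g_k$ is $\frac{H+\mu}{2\gamma}$-smooth and $\frac\mu{2\gamma}$-weakly convex. Thus \ref{a2} holds. The start $(\mathbf0,\Delta/(8a))$ is feasible and has $f_0=\Delta/8$. At every point,
\begin{align}\label{floor}
f_0+\Lambda G\ge\Psi+\Phi\ge-\Delta/8 .
\end{align}

In case (a), give every agent $f=f_0$. This function is $L$-smooth and $L_F$-Lipschitz, and \eqref{floor} gives the gap bound in \ref{a4}. Each $g_k$ is affine in $y$ with slope $-a/\Lambda\le-\varrho$. This implies both \ref{a5} and the strong Slater condition.

In case (b), give every agent $f=-\frac{3\Delta}8+\frac\Delta4\omega(2+4f_0/\Delta)$, where $\omega$ is the ramp \eqref{ramp}. Then $f\ge-3\Delta/8$, and $f=f_0$ wherever $f_0\ge-\Delta/4$. Its smoothness constant is at most $\frac4\Delta\cdot2a^2+L/(2\cdot10^4)\le L$. Hence \ref{a1} and \ref{a6} hold. By \eqref{floor}, $f=f_0$ near every point with $G\le10\epsilon_g$.

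Suppose the algorithm succeeds with at most $\sqrt\kappa A/2$ constraint rounds. Pick an agent uniformly at random, with output $(\x,y)$, nearby point $(\hx,\hat y)$, and multipliers $\hat\lambda_k$. By Markov's inequality, the following three events hold together with probability at least $7/10$:
\begin{itemize}
\item the residual in \eqref{k2} has norm at most $\sqrt{10\epsilon}$;
\item $L\norm{\x-\hx}\le\sqrt{10\epsilon}$;
\item the nearby point is feasible in case (a), or has $G\le10\epsilon_g$ in case (b).
\end{itemize}
Each oracle call is simulated by at most two queries to the functions of Lemma \ref{lem:hard}. With positive probability, the event in part 3 of that lemma therefore holds as well. Fix such an outcome.

Let $\varpi=\sum_k\hat\lambda_k/\Lambda$. The $y$-component of the residual gives $a|1-\varpi|\le\sqrt{10\epsilon}$, so $\varpi\ge1/2$ if $c$ is small. The vector $\s=\sum_k\hat\lambda_k\nabla\Phi_k(\hx)/\sum_k\hat\lambda_k$ lies in $\partial\Phi(\hx)$. In case (a) this follows from feasibility and complementarity. In case (b) we have $\kappa\ge1/2$, so $m=1$. The $\x$-component of the residual is
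\[
\varpi\big(\nabla\Psi(\hx)+\s\big)+(1-\varpi)\rho\nabla\Psi(\hx).
\]
Its second term has norm at most $\sqrt{10\epsilon}$. Hence $\norm{\nabla\Psi(\hx)+\s}\le4\sqrt{10\epsilon}=\eta/11$. Lemma \ref{lem:hard} now gives
\[
\norm{\x-\hx}\ge\frac\eta\ell\cdot\frac{\sqrt A}6=\frac{50}6\sqrt{\frac\Delta{\bar L}}>\frac{\sqrt{10\epsilon}}L,
\]
which contradicts the second event.
\end{IEEEproof}

The case $H<L$ has an informal explanation. A linearization predicts the penalized constraint gradients to accuracy $\sqrt\epsilon$ over a distance $\sqrt\epsilon/H$, which suggests that $H\Delta/\epsilon$ evaluations might suffice. However, it predicts their values to accuracy $\epsilon/L$ only over the shorter distance $\sqrt{\epsilon/(HL)}$, and the values decide which constraints are active. Theorem \ref{thm:low} shows that the shorter distance determines the cost.

\section{Conclusion}\label{sec:con}
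For the problem class of \cite{source}, a single algorithm attains the optimal leading terms for samples, communication rounds, and constraint evaluations. The curvature of the constraints affects only the third cost, and does so through a geometric mean with the smoothness of the loss. Two questions remain open. For $\mu>L$, we do not know whether the factor $\log n$ in the communication bound is necessary. For $H\ll L$, our lower bound uses a very large number of constraints, and a smaller cost may be possible when $m$ is bounded. Our results are worst-case bounds that assume known problem constants, and we have not tested the method numerically.

\appendices
\section{Proof of Lemma \ref{lem:net}}\label{app:net}
\emph{Consensus.} By \eqref{cheb} and \eqref{cs},
\[
\theta^{t+1}\le q^2\avg\EE\norm{\xc_i^t-\bx^t}^2\le\frac{\delta^t+\theta^t}8 .
\]
As $\theta^0=0$, we get $\sum_{t=0}^T\theta^t\le D/7$. Let $\chi^t=\frac1n\sum_i\EE\norm{\x_i^{t+1}-\x_i^t}^2$. Splitting the increments into their average and their deviations from it gives $\chi^t\le\delta^t+2\theta^t+2\theta^{t+1}$. Hence $\sum_t\chi^t\le2D$. Below we write $\Sigma=T\epsilon_0+2L^2D$.

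\emph{Gradient estimates.} Let $\bzeta_i^t=\z_i^t-\nabla f_i(\x_i^t)$, and let $\mathbf n_i(\x)=\nabla f_i(\x,\mathcal B_i^{t+1})-\nabla f_i(\x)$ be the batch noise. By \eqref{zup},
\[
\bzeta_i^{t+1}=(1-\beta)\bzeta_i^t+\mathbf m_i^{t+1},\qquad\mathbf m_i^{t+1}=\beta\,\mathbf n_i(\x_i^{t+1})+(1-\beta)\big(\mathbf n_i(\x_i^{t+1})-\mathbf n_i(\x_i^t)\big).
\]
Given the earlier samples, the $\mathbf m_i^{t+1}$ are centered and independent across agents. By \ref{a1} and $\beta^2\bar\sigma^2\le\epsilon_0$,
\begin{align}\label{mart}
\avg\EE\norm{\mathbf m_i^{t+1}}^2\le\frac2b(\epsilon_0+L^2\chi^t).
\end{align}
By induction, $\EE\ip{\bzeta_i^t}{\bzeta_l^t}=0$ for $i\ne l$. Thus $\phi^t=\EE\norm{\bar\bzeta^t}^2$ satisfies $\frac1n\sum_i\EE\norm{\bzeta_i^t}^2=n\phi^t$. Since $\beta=1/(nb)$, we also have
\[
\phi^{t+1}\le(1-\beta)\phi^t+2\beta(\epsilon_0+L^2\chi^t),\qquad\phi^0\le\frac{\bar\sigma^2}{nb_0}\le\epsilon_0 .
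\]
Unrolling gives $\phi^t\le2\epsilon_0+2\beta L^2\sum_{s<t}(1-\beta)^{t-1-s}\chi^s$, so $\sum_t\phi^t\le2\Sigma$.

\emph{Tracking.} We have
\[
\z_i^{t+1}-\z_i^t=\big(\nabla f_i(\x_i^{t+1})-\nabla f_i(\x_i^t)\big)-\beta\bzeta_i^t+\mathbf m_i^{t+1}.
\]
The local errors are $n$ times larger in mean square than their average, but they enter with the factor $\beta^2\le1/n$. This is why constant-accuracy mixing suffices when $J=1$. By \eqref{mart}, the quantity $Z^t=\frac1n\sum_i\EE\norm{\z_i^{t+1}-\z_i^t}^2$ obeys
\[
Z^t\le3L^2\chi^t+3\phi^t+6(\epsilon_0+L^2\chi^t),\qquad\text{so}\qquad\sum_tZ^t\le15\Sigma .
\]
Let $\upsilon^t=\frac{\tilde n}n\sum_i\EE\norm{\y_i^t-\bar\y^t}^2$. By \eqref{yup} and \eqref{cheb},
\[
\upsilon^{t+1}\le2q^2(\upsilon^t+\tilde nZ^t)\le\frac{\upsilon^t+Z^t}8,\qquad\upsilon^0\le nq_0^2\Big(B+\frac{\bar\sigma^2}{b_0}\Big)\le\epsilon_0 .
\]
Therefore $\sum_t\upsilon^t\le(8\epsilon_0+15\Sigma)/7\le4\Sigma$.

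\emph{Directions.} In both modes, $\frac1n\sum_i\EE\norm{\bd_i^t-\bar\y^t}^2\le\upsilon^t$. For $J>1$ this holds because the common direction is one of the $\y_l^t$ and $\tilde n=n$. Mixing preserves averages, so $\bar\y^t=\bar\z^t=\bar\bzeta^t+\frac1n\sum_i\nabla f_i(\x_i^t)$. It follows that $e^t\le3(\upsilon^t+\phi^t+L^2\theta^t)$, and
\[
\sum_te^t\le18\Sigma+\tfrac37L^2D\le18T\epsilon_0+37L^2D .
\]
This completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}
Symbols introduced in this appendix are local to it.

\subsection{Masked Ramps}
Both constructions depend on integers $K,N\ge1$. The variable $\x$ consists of blocks in $\Rn^p$. Each block carries an independent, uniformly random unit vector, which we also regard as a vector of the whole space. These hidden vectors are arranged in $N$ groups. We first choose a small $\vartheta>0$ depending only on $K$ and $N$, and then a large $p$. Here $\cO(\cdot)$ may depend on $K$ and $N$, but not on $\vartheta$, $p$, $\x$, or the hidden vectors. Define
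\begin{align}\label{ramp}
\omega(s)=\int_0^s\min\{[t]_+,1\}\,dt,\qquad\tau(\x)=\vartheta^2\sqrt{1+\norm\x^2},\qquad\tw(l)=\omega\big(l(\x)-\tau(\x)\big),
\end{align}
where $l$ is an affine function of $\x$. Since $\norm{\nabla\tau}\le\vartheta^2$ and $\norm{\nabla^2\tau}\le\vartheta^2$, each ramp used below satisfies
\begin{align}\label{pert}
\nabla\tw(l)=\omega'(l-\tau)\nabla l+\cO(\vartheta^2),\qquad\nabla^2\tw(l)=\omega''(l-\tau)\nabla l\,\nabla l^\top+\cO(\vartheta^2)\quad\text{a.e.},
\end{align}
with $\omega',\omega''\in[0,1]$. The gradients are Lipschitz, so almost-everywhere Hessian bounds suffice for smoothness and convexity.

Each $\varphi_k$ will contain the term $\frac\vartheta2\norm\x^2$. This term dominates the $\cO(\vartheta^2)$ errors in the Hessian. All other terms will have gradients of norm $\cO(1)$. So if $\psi+\varphi$ has a subgradient of norm $\cO(1)$ at $\hx$, then $\norm\hx=\cO(1/\vartheta)$, and hence
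\begin{align}\label{unmask}
\tau(\hx)=\cO(\vartheta),\qquad\nabla\tw(l)=\omega'(l)\nabla l+\cO(\vartheta)\quad\text{at }\hx .
\end{align}

\subsection{The Construction for $\kappa\ge1/2$}
Let $K=\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$ and $N=\lceil KA\rceil\le2KA$. There are $N$ blocks, and group $j$ is the hidden vector $\bu_j$ of block $j$. With $z_j=\ip{\bu_j}\x$ and $z_0=2$, let
\[
\psi=\sum_{j=1}^N\big(\tw(-z_j)-\tw(z_j)+\tw(z_j-1)\big),\qquad\varphi=\frac\vartheta2\norm\x^2+\sum_{j=1}^N\tw\big(K(z_{j-1}-z_j)\big).
\]
By \eqref{pert}, $\psi$ is $3$-smooth and $3\sqrt N$-Lipschitz, and $\varphi$ is convex and $5K^2$-smooth. Also $\psi(\mathbf0)=0$, $\psi\ge-N$, $\varphi\ge0$, and $\varphi(\mathbf0)\le2K$. The functions of the lemma are $\psi(\sqrt K\,\cdot)/K$ and $\varphi(\sqrt K\,\cdot)/K$, which therefore satisfy parts 1 and 2. For the unscaled functions we claim that
\begin{align}\label{claim1}
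\norm{\nabla(\psi+\varphi)(\hx)}\le\sqrt K/11\quad\Longrightarrow\quad z_j(\hx)>1/2\ \text{ for all }j .
\end{align}

Evaluate all quantities at $\hx$. Put $\pi_j=\min\{K^2[z_{j-1}-z_j]_+,K\}$ for $1\le j\le N$, and $\pi_{N+1}=0$. The function $v(z)=\omega'(-z)+\omega'(z)-\omega'(z-1)$ is non-negative, and it is at least $1/2$ on $(-\infty,-\frac12]\cup[\frac12,\frac32]$. By \eqref{unmask}, the derivative of $\psi+\varphi$ along $\bu_l$ is
\[
\pi_{l+1}-\pi_l-v(z_l)+\vartheta z_l+\cO(\vartheta).
\]
Let $\eta=\sqrt K/10$. Summing over $l$ and applying Cauchy--Schwarz gives, for small $\vartheta$,
\begin{align}\label{flux}
\pi_j\ge\pi_i+\sum_{l=i}^{j-1}v(z_l)-\eta\sqrt{j-i}\qquad\text{whenever }z_i,\dots,z_{j-1}\le3/2 .
\end{align}

Suppose the claim fails. Let $b$ be the first index with $z_b\le1/2$, and let $a-1$ be the last index before $b$ with $z_{a-1}\ge3/2$. Then $v(z_l)\ge1/2$ for $a\le l<b$. For $a\le i\le b$, \eqref{flux} gives
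\[
\pi_b\ge\pi_i+\frac{b-i}2-\eta\sqrt{b-i}\ge\pi_i+\frac{b-i}4-\eta^2 .
\]
If one of these $\pi_i$ equals $K$, then $\pi_b\ge K/2$. Otherwise $\sum_{i=a}^b\pi_i\ge K^2(z_{a-1}-z_b)\ge K^2$. Averaging over the $w=b-a+1$ values of $i$ then gives
\[
\pi_b\ge\frac{K^2}w+\frac{w-1}8-\eta^2\ge\frac K{\sqrt2}-\frac18-\frac K{100}\ge\frac K2 .
\]
Let $s>b$ be the first index with $\pi_s<K/4$. It exists because $\pi_{N+1}=0$. For $b<l<s$ we have $z_l\le z_{l-1}-1/(4K)$. Thus $z_b,\dots,z_{s-1}$ are all at most $1/2$, and at least $y=[s-b-4K]_+$ of them are at most $-1/2$. By \eqref{flux},
\[
\pi_s\ge\frac K2+\frac y2-\eta\sqrt y-2\eta\sqrt K\ge\frac K2-\frac{\eta^2}2-\frac K5>\frac K4 .
\]
This contradiction proves \eqref{claim1}.

\subsection{The Construction for $\kappa<1/2$}
Let $K=\lceil\kappa^{-1/2}\rceil$ and $N=\lceil\sqrt\kappa A\rceil$, so that $A\le KN\le4A$. There are $2N$ blocks $\x_j,\w_j$, with hidden vectors $\bu_j,\bu_j'$. These two vectors form group $j$. Put $z_j=\ip{\bu_j}{\x_j}$, $a_j=\ip{\bu_j'}{\w_j}$, and $z_0=64K$. The objective will reveal $\bu_j$ only to a query aligned with group $j$. The constraints will reveal $\bu_{j+1}'$ only to a query aligned with $\bu_j$.

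Fix a finite set $\mathcal N$ of unit vectors in $\Rn^p$ with $\max_{\be\in\mathcal N}\ip\be\y\ge\norm\y/2$ for all $\y$. The constraints are indexed by $k=(\be_1,\dots,\be_N)\in\mathcal N^N$. Define
\begin{gather*}
U_j=\tw\Big(\frac{z_{j-1}}{16K}\Big),\qquad V_j=\tw\Big(\frac{z_{j-1}}{16K}-2\Big),\qquad\y_j=\w_j-(U_j-V_j)\bu_j',\\
\psi=\sum_{j=1}^N\big(\tw(a_j-z_j)-\tw(z_j)+\tw(z_j-64K)\big),\qquad\varphi_k=\frac\vartheta2\norm\x^2+4\sum_{j=1}^N\big(U_j+V_j+\ip{\be_j}{\y_j}\big).
\end{gather*}
Note that $0\le U_j-V_j\le2$. In $\varphi_k$, the ramps $U_j$ and $V_j$ have the coefficients $4(1\mp\ip{\be_j}{\bu_j'})$, which are non-negative and sum to $8$. By \eqref{pert}, $\varphi_k$ is convex and $K^{-2}$-smooth, while $\psi$ is $4$-smooth and $3\sqrt N$-Lipschitz. Also $\psi(\mathbf0)=0$, $\psi\ge-64KN$, $\varphi\ge0$, and $\varphi(\mathbf0)\le32$. Parts 1 and 2 follow. We claim that
\begin{align}\label{claim2}
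\s\in\partial(\psi+\varphi)(\hx),\ \ \norm\s\le1/11\quad\Longrightarrow\quad z_j(\hx)>64K\ \text{ for all }j\ge1 .
\end{align}

First we show that $\y_j=\mathbf0$ at $\hx$. If not, consider the unit direction $\y_j/\norm{\y_j}$ in block $\w_j$. Every maximizing index $k$ has $\ip{\be_j}{\y_j}\ge\norm{\y_j}/2$, so the term $4\ip{\be_j}{\w_j}$ has derivative at least $2$ in this direction. The derivative of the quadratic term is at least $-2\vartheta$, and that of the remaining terms of $\psi+\varphi_k$ is at least $-1-\cO(\vartheta)$. The vector $\s$ is a convex combination of the gradients of $\psi+\varphi_k$ over maximizing $k$. Hence $\norm\s\ge1-\cO(\vartheta)$, a contradiction.

Now argue by induction on $j$, assuming $z_{j-1}\ge64K$. Since $\tau(\hx)\le1$, we have $U_j-V_j=2$. Thus $\w_j=2\bu_j'$ and $a_j=2$. Suppose $z_j\le64K$. By \eqref{unmask}, the derivative of $\psi$ along $\bu_j$ is
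\[
-\omega'(2-z_j)-\big(\omega'(z_j)-\omega'(z_j-64K)\big)+\cO(\vartheta)\le-1+\cO(\vartheta).
\]
Indeed, both terms are non-positive, the first equals $-1$ if $z_j\le1$, and the second equals $-1$ if $1\le z_j\le64K$. The derivative of each $\varphi_k$ along $\bu_j$ is at most $8/(16K)+\cO(\vartheta)$. So $\ip\s{\bu_j}\le-1/2+\cO(\vartheta)$, again a contradiction. This proves \eqref{claim2}.

\subsection{One Group per Round}
Say that $\x$ \emph{misses} a group if $|\ip\bu\x|<\tau(\x)/(2K)$ for each vector $\bu$ of the group. Let $\psi^{(j)}$ be $\psi$ with the ramps deleted from all summands of index greater than $j$. Let $\varphi_k^{(j)}$ be $\varphi_k$ with the ramps deleted from all summands of index greater than $j+1$. In both constructions, $\psi^{(j)}$ depends only on groups $1,\dots,j$, and $\varphi_k^{(j)}$ only on groups $1,\dots,j+1$. If $\x$ misses every group after $j$, then all deleted ramps vanish near $\x$. The truncated and true functions then have the same values and gradients at $\x$.

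Fix the random seed of the algorithm, and treat its output as one more query. Consider a modified run in which each query made after exactly $j$ completed rounds is answered with $\psi^{(j)}$ and $\varphi_k^{(j)}$. This includes the queries of round $j+1$. In the modified run, such a query point $\x$ depends only on groups $1,\dots,j$. For a vector $\bu$ of a later group, $\EE[\ip\bu\x^2\mid\x]\le\norm\x^2/p$, and so
\[
\mathbb P\big[|\ip\bu\x|\ge\tau(\x)/(2K)\big]\le\frac{4K^2}{p\vartheta^4}.
\]
Choose $p\ge80(Q+1)NK^2/\vartheta^4$. By a union bound, with probability at least $9/10$ every query of the modified run misses all later groups. On this event the true and modified runs coincide, by induction on the queries. Both constructions have $N\ge\sqrt\kappa A$, so there are at most $N/2$ rounds. The output $\x$ therefore misses at least $N/2$ groups.

Finally, let $\hx$ satisfy the hypothesis of \eqref{claim1} or \eqref{claim2}. We show that $\norm{\x-\hx}\ge\sqrt N/6$ in the first construction and $\norm{\x-\hx}\ge K\sqrt N$ in the second. We may assume $\norm{\x-\hx}\le K\sqrt N$. Then $\tau(\x)=\cO(\vartheta)$ by \eqref{unmask}, so $|z_j(\x)|\le1/4$ for at least $N/2$ indices. In the first construction, \eqref{claim1} gives $\norm{\x-\hx}\ge\frac14\sqrt{N/2}\ge\sqrt N/6$. After rescaling, the gradient threshold becomes $1/11$ and the distance becomes at least $\sqrt{N/K}/6\ge\sqrt A/6$. In the second construction, \eqref{claim2} gives $\norm{\x-\hx}\ge K\sqrt N\ge\sqrt A$. This proves part 3.\hfill$\blacksquare$

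\begin{thebibliography}{99}
\bibitem{source} S.~D. Sharma, B.~M. Idrees, L.~Arora, and K.~Rajawat, ``Decentralized stochastic constrained optimization via prox-linearization,'' arXiv:2601.20345, 2026.
\bibitem{deepstorm} G.~Mancino-Ball, S.~Miao, Y.~Xu, and J.~Chen, ``Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization,'' in \emph{Proc. AAAI}, 2023.
\bibitem{proxgt} R.~Xin, S.~Das, U.~A. Khan, and S.~Kar, ``A stochastic proximal gradient framework for decentralized non-convex composite optimization: Topology-independent sample complexity and communication efficiency,'' arXiv:2110.01594, 2021.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, pp.~165--214, 2023.
\bibitem{yuan} K.~Yuan, X.~Huang, Y.~Chen, X.~Zhang, Y.~Zhang, and P.~Pan, ``Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization,'' in \emph{Proc. NeurIPS}, 2022.
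\bibitem{chen} H.~Chen, K.~Wei, and L.~Luo, ``Decentralized non-convex stochastic optimization with heterogeneous variance,'' arXiv:2602.11789, 2026.
\bibitem{boob} D.~Boob, Q.~Deng, and G.~Lan, ``Level constrained first order methods for function constrained optimization,'' arXiv:2205.08011, 2022.
\bibitem{alacaoglu} A.~Alacaoglu and S.~J. Wright, ``Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints,'' arXiv:2311.00678, 2023.
\bibitem{goyens} F.~Goyens and G.~N. Grapiglia, ``Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints,'' arXiv:2601.02134, 2026.
\bibitem{hamaguchi} H.~Hamaguchi, N.~Marumo, and A.~Takeda, ``The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness,'' arXiv:2612.32206, 2026.
\bibitem{storm} A.~Cutkosky and F.~Orabona, ``Momentum-based variance reduction in non-convex SGD,'' in \emph{Proc. NeurIPS}, 2019.
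\bibitem{next} P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~2, pp.~120--136, 2016.
\bibitem{quli} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{dp} D.~Drusvyatskiy and C.~Paquette, ``Efficiency of minimizing compositions of convex functions and smooth maps,'' \emph{Math. Program.}, vol.~178, 2019.
\bibitem{cdhsacc} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Accelerated methods for nonconvex optimization,'' \emph{SIAM J. Optim.}, vol.~28, no.~2, 2018.
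\bibitem{lan} G.~Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{lazy} N.~Doikov, E.~M. Chayti, and M.~Jaggi, ``Second-order optimization with lazy Hessians,'' in \emph{Proc. ICML}, 2023.
\bibitem{cdhs2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points II: First-order methods,'' \emph{Math. Program.}, vol.~185, 2021.
\bibitem{ws} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{cdhs1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, pp.~71--120, 2020.
\end{thebibliography}
\end{document}
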